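# Which Block $\ell_1-\alpha\ell_q$-minimization Model Is Better? The Order of Uniform Recovery at Large Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper compares the block $\ell_1-\alpha\ell_q$-minimization models with one another. Fix $\alpha,\beta\in(0,1]$ and $p,q\in(1,\infty)$, and let the sparsity $s$ be sufficiently large. We prove that recovery of all block $s$-sparse vectors by $\ell_1-\alpha\ell_q$ implies their recovery by $\ell_1-\beta\ell_p$, for every measurement matrix, if and only if $\beta\ge\alpha$ and $p\le q\le\max\{p,\,p/(p-1)\}$. Thus the smaller of two fixed exponents in $(1,2]$ is eventually better, while two distinct exponents in $[2,\infty)$ are eventually incomparable. For $\alpha=1$, the whole range $1<q\le2$ is ordered as soon as $s\ge77000$, and it is not ordered at $s=53341$. The same results hold for stable recovery from noisy measurements.

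**Keywords:** $\ell_1-\alpha\ell_q$-minimization, compressed sensing, block sparse vector, null space property, conjugate exponent

## 1 Introduction

Compressed sensing seeks a sparse vector $x\in\mathbb R^n$ from measurements $y=Ax$, where $A\in\mathbb R^{m\times n}$ and $m<n$. Minimizing the number of nonzero entries is NP-hard [1], so this number is usually replaced by a continuous penalty. The classical choice is

$$\min\ \|x\|_p^p\qquad s.t.\qquad Ax=y,$$

with $0<p\le1$. These models are totally ordered. By [2], if one of them recovers all $s$-sparse vectors, then so does every model with a smaller exponent.

A second choice is the penalty $\|x\|_1-\|x\|_2$. For this penalty, [3] gives recovery conditions based on the restricted isometry property (RIP), and [4] gives necessary and sufficient null space conditions. It is shown in [5] that a large class of concave symmetric penalties, including this one, recover all $s$-sparse vectors whenever $\ell_1$-minimization does. The penalty $\|x\|_1-\alpha\|x\|_q$ is studied in [6].

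In many signals the nonzero entries occur in groups. Divide $x$ into blocks $x[1],\dots,x[l]$ of arbitrary lengths, and put $\|x\|_{2,q}=(\sum_i\|x[i]\|_2^q)^{1/q}$. We call $x$ block $s$-sparse if at most $s$ blocks are nonzero. The null space property for minimizing $\|x\|_{2,1}$ is found in [7], and [8] treats the block $\ell_1-\ell_2$ model. Shi, Xie and Wang [9] proposed the model

$$\min\ R_{\alpha,q}(x):=\|x\|_{2,1}-\alpha\|x\|_{2,q}\qquad s.t.\qquad Ax=y, \tag{1}$$

together with its noisy form

$$\min\ R_{\alpha,q}(x)\qquad s.t.\qquad \|Ax-y\|_2\le\epsilon. \tag{2}$$

For $0\le\alpha\le1$ and $1<q\le2$, they proved recovery under a block RIP condition and remarked on how that condition depends on $\alpha$.

We ask how recovery itself depends on the two parameters. When is one of these models at least as good as another for every matrix? We allow all $q\in(1,\infty)$ and write $q'=q/(q-1)$. Each matrix is understood to come with a partition of its columns into $l>s$ blocks.

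**Definition 1** *The class $\mathcal E_s(\alpha,q)$ consists of the matrices $A$ for which every block $s$-sparse $x$ is the unique solution of (1) with $y=Ax$.*

**Definition 2** *The class $\mathcal S_s(\alpha,q)$ consists of the matrices $A$ for which there is a constant $C$ with the following property. If $x$ is block $s$-sparse, $\epsilon\ge0$ and $\|Ax-y\|_2\le\epsilon$, then every feasible point $\bar x$ of (2) with $R_{\alpha,q}(\bar x)\le R_{\alpha,q}(x)$ satisfies $\|\bar x-x\|_2\le C\epsilon$. In particular, every solution of (2) satisfies this bound.*

The argument of [2] requires a separable penalty, and [5] compares a penalty only with $\ell_1$. To our knowledge, no inclusion between the classes for two different exponents $q$ was previously known.

This paper makes three contributions.

(i) For fixed parameters with positive weights and all large $s$, we decide every inclusion between two of these classes (Theorem 2). The answer is governed by the conjugate exponent.

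(ii) For a fixed weight, a finite set of exponents and all large $s$, we find every pattern of success and failure that one matrix can show (Theorem 3).

(iii) For $\alpha=1$ and $1<q\le2$, we prove an analogue of the theorem of [2] for all $s\ge77000$, and show that it is false at $s=53341$ (Theorem 4).

Our tool is a closed-form null space condition (Theorem 1). For $\alpha=1$, $q=2$ and blocks of length one, an exact condition was given earlier in [4].

## 2 Main

For $h\ne0$, let $r_1\ge\dots\ge r_l$ be its block norms in decreasing order. Put

$$u=(r_1,\dots,r_s),\qquad v=(r_{s+1},\dots,r_l),\qquad D_q=\|u\|_q-\|v\|_q\quad(q\ge1).$$

We say that $h$ *passes* $(\alpha,q)$ if

$$D_1<\alpha D_q\qquad\text{and}\qquad D_1\le\alpha r_s. \tag{3}$$

It *passes strictly* if the second inequality is also strict. Both notions are invariant under scaling of $h$. Throughout, $\alpha\in[0,1]$ and logarithms are natural.

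**Lemma 1** *We have $R_{\alpha,q}(x+h)>R_{\alpha,q}(x)$ for all block $s$-sparse $x$ if and only if $h$ passes $(\alpha,q)$.*

**Proof** The function $\varphi(z)=\|z\|_1-\alpha\|z\|_q$ is symmetric. By the triangle inequality, it is nondecreasing in each coordinate on the nonnegative orthant, as also observed in [9].

Let $x$ be supported on blocks $i_1,\dots,i_s$, listed so that $\|h[i_j]\|_2$ decreases. Put $w_j=\|(x+h)[i_j]\|_2$. Then $\|x[i_j]\|_2\le w_j+r_j$. The remaining block norms of $h$, when sorted, dominate $v$ coordinatewise. Hence

$$R_{\alpha,q}(x+h)-R_{\alpha,q}(x)\ge\varphi(w,v)-\varphi(w+u)=\alpha\big(\|w+u\|_q-\|(w,v)\|_q\big)-D_1 .$$

The function $g(z)=(r_s+z^{1/q})^q-r_s^q$ vanishes at $0$ and has the nonincreasing derivative $(1+r_sz^{-1/q})^{q-1}$. It is therefore subadditive. Put $t=\|w\|_q$. Since $r_j\ge r_s$ for $j\le s$,

$$\|w+u\|_q^q-\|u\|_q^q\ge\sum_jg(w_j^q)\ge g(t^q).$$

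With $a=\|(r_1,\dots,r_{s-1})\|_q$ and $b=\|v\|_q$, we obtain

$$R_{\alpha,q}(x+h)-R_{\alpha,q}(x)\ge\alpha f(t)-D_1,\qquad f(t)=\big(a^q+(r_s+t)^q\big)^{1/q}-(b^q+t^q)^{1/q}.$$

Equality is attained for every $t\ge0$. To see this, write the $s$th largest block of $h$ as $r_se$ with $\|e\|_2=1$. Let $x$ equal $-(r_s+t)e$ on that block, $-h$ on the $s-1$ largest blocks, and zero elsewhere.

It remains to decide when $\alpha f(t)>D_1$ for all $t\ge0$. The case $\alpha=0$ is immediate, so let $\alpha>0$. Since $f(0)=D_q$ and $f(t)\to r_s$ as $t\to\infty$, condition (3) is necessary.

For $t>0$, the sign of $f'(t)$ is that of $b(r_s+t)-at$. This is an affine function which is nonnegative at $0$. So once $f'$ is negative, it stays negative. Consequently each $t$ satisfies $f(t)\ge f(0)$ or $f(t)>r_s$, and (3) is sufficient. □

If $r_s=0$, then $D_1>0$ and $h$ passes no pair. Otherwise we may scale $h$ so that $r_s=1$. The entries of $u$ are then at least $1$ and those of $v$ are at most $1$, so

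$$E_q:=\|u\|_q^q-\|v\|_q^q=D_1+\sum_{i=1}^l|r_i^q-r_i|. \tag{4}$$

**Lemma 2** *(i) If $D_1<0$, then $h$ passes every pair strictly.*

*(ii) If $D_1=0$, then either $h$ passes every pair with $\alpha>0$ strictly, or it passes no pair.*

*(iii) If $h$ passes $(\alpha,q)$ and $\alpha\le\beta\le1$, then it passes $(\beta,q)$. The same holds for strict passing.*

Part (i) is the block form, for these penalties, of the comparison with $\ell_1$ in [5].

**Proof** We may take $r_s=1$.

(i) Put $\lambda=\|u\|_1/\|v\|_1<1$. Then $\|\lambda v\|_q^q\le\|\lambda v\|_1=\|u\|_1\le\|u\|_q^q$. Since $\|v\|_1>1$, the vector $v$ has at least two nonzero entries. Thus

$$D_q\ge-(1-\lambda)\|v\|_q>-(1-\lambda)\|v\|_1=D_1,$$

and $\alpha D_q\ge\min\{D_q,0\}>D_1$.

(ii) By (4), $D_q\ge0$, with equality exactly when all $r_i\in\{0,1\}$. This does not depend on $q$.

(iii) If $D_1<0$, use (i). Otherwise $D_q>0$, and both right-hand sides in (3) increase with $\alpha$. □

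**Theorem 1** *(i) $A\in\mathcal E_s(\alpha,q)$ if and only if every nonzero $h\in\ker A$ passes $(\alpha,q)$.*

*(ii) $A\in\mathcal S_s(\alpha,q)$ if and only if every nonzero $h\in\ker A$ passes $(\alpha,q)$ strictly.*

**Proof** Part (i) follows from Lemma 1.

For (ii), suppose that all nonzero kernel vectors pass strictly. The unit vectors with $D_1\ge\alpha\min\{D_q,r_s\}$ form a compact set disjoint from $\ker A$. Hence there is $c>0$ such that $\|Ah\|_2\ge c\|h\|_2$ whenever $h$ does not pass. By Lemma 1, this applies to $h=\bar x-x\ne0$ in Definition 2. Since $\|Ah\|_2\le2\epsilon$, we may take $C=2/c$.

Conversely, let $A\in\mathcal S_s(\alpha,q)$. Taking $\epsilon=0$ shows that every nonzero kernel vector passes. Suppose that one of them, $h$, has $D_1=\alpha r_s$. Its vector $v$ is nonzero, since otherwise $\alpha D_q\le D_1$.

Multiply the $l-s$ smallest blocks of $h$ by $1-\eta$, where $0<\eta<1$. The resulting vector $h_\eta$ violates (3), so $R_{\alpha,q}(x+h_\eta)\le R_{\alpha,q}(x)$ for some block $s$-sparse $x$. Definition 2, with $y=Ax$ and $\epsilon=\|Ah_\eta\|_2$, gives $\|h_\eta\|_2\le C\|Ah_\eta\|_2$. Letting $\eta\to0$ gives $h=0$, a contradiction. □

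In particular, $\mathcal S_s(\alpha,q)\subset\mathcal E_s(\alpha,q)$. Every nonzero $h$ spans the kernel of an $(n-1)\times n$ matrix. So to build an example, with any block lengths, it is enough to specify $u$ and $v$.

The next lemma compares two exponents.

**Lemma 3** *Let $1<p<q\le p'$. There is $s_0(p,q)$ such that, for $s\ge s_0(p,q)$, $r_s=1$ and $D_1\ge0$,*

$$D_p\le1\quad\Longrightarrow\quad D_q\le D_p .$$

**Proof** Put $U=\|u\|_1\ge s$. By (4), $D_p\ge0$. Since $\|v\|_p^p\le\|v\|_1\le U$ and $D_p\le 1$, we have $\|u\|_p\le U^{1/p}+1$. The mean value theorem gives

$$E_p\le KD_p\le K,\qquad K=p(U^{1/p}+1)^{p-1}.$$

Let $M>1$ solve $M^p-M=K$. By (4), $r_1^p-r_1\le K$, so $r_1\le M$.

The function $\phi(r)=(r^q-r)/(r^p-r)$, extended continuously at $1$, is increasing on $(0,\infty)$. Indeed, it is the slope of the chord of the convex function $z^{(q-1)/(p-1)}$ between $z=1$ and $z=r^{p-1}$. Also $\phi(M)\ge1$. Comparing (4) term by term gives

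$$E_q\le\phi(M)E_p\le(M^q-M)D_p\le M^qD_p. \tag{5}$$

As $U\to\infty$, we have $M\sim p^{1/p}U^{1/(pp')}$. From $1/p'\le1/q<1/p$ it follows that

$$\frac1{pp'}\le\frac1{qq'},$$

with equality only for $q=p'$. Hence $M^q=O(U^{1/q'})=o(U)$. By (5), $\|v\|_q^q=\|u\|_q^q-E_q\ge U-M^q$, which is positive for large $U$. Therefore

$$D_q\le\frac{E_q}{q\|v\|_q^{q-1}}\le\frac{M^q}{q(U-M^q)^{1/q'}}\,D_p .$$

The factor in front of $D_p$ depends only on $U,p,q$. It is asymptotic to

$$\left(\frac{p^{1/p}\,U^{1/(pp')}}{q^{1/q}\,U^{1/(qq')}}\right)^q .$$

If $q<p'$, this tends to $0$. If $q=p'$, then $\gamma=p-1\in(0,1)$, and the limit is

$$\frac{p^{q/p}}q=\gamma(1+\gamma)^{(1-\gamma)/\gamma}\le\gamma e^{1-\gamma}<1 .$$

In both cases the factor is below $1$ for all large $U$. □

The range of $q$ in Lemma 3 cannot be enlarged. Write

$$\bar p=\max\{p,p'\},\qquad J_p=[p,\bar p].$$

Thus $J_p=[p,p']$ for $p\le2$, and $J_p=\{p\}$ for $p\ge2$.

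**Lemma 4** *Fix $p>1$ and $\tau\in(0,1)$. For all large $s$ there is a vector with at most $3s$ blocks, $r_s=1$ and $D_1=\tau$, such that, as $s\to\infty$,*

$$D_p\to0,\qquad D_q\to\infty\quad\text{for every fixed }q\in(1,\infty)\setminus J_p .$$

**Proof** Put

$$\theta=\frac1{p\bar p},\qquad\kappa=1-\frac1p-\frac1{\bar p}\ge0,\qquad k=\lfloor s^\kappa\rfloor,\qquad M=\Big\lfloor\frac{s^\theta}{\log s}\Big\rfloor .$$

Let $u$ have $k$ entries equal to $M$ and $s-k$ entries equal to $1$. Since $\kappa+\theta=(1-1/p)(1-1/\bar p)<1$, the integer $U=\|u\|_1$ satisfies $U\sim s$. Let $v$ have $U-1$ entries equal to $1$ and one entry equal to $1-\tau$. Then $D_1=\tau$.

For fixed $q>1$ we have $\|v\|_q^q\sim s$ and $E_q\sim kM^q$. Put $z=E_q/\|v\|_q^q$, so that $D_q=\|v\|_q\big((1+z)^{1/q}-1\big)$. By concavity,

$$(2^{1/q}-1)\min\{z,1\}\,\|v\|_q\le D_q\le z\|v\|_q .$$

Moreover $z\|v\|_q\sim s^{\omega(q)}(\log s)^{-q}$, where

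$$\omega(q)=\kappa+\theta q+\frac1q-1=\frac{(q-p)(q-\bar p)}{q\,p\,\bar p}.$$

This exponent is zero at $q=p$ and positive outside $J_p$. Both limits follow. □

**Theorem 2** *Let $\alpha,\beta\in(0,1]$ and $p,q\in(1,\infty)$.*

*(i) If $\beta\ge\alpha$ and $q\in J_p$, then*

$$\mathcal E_s(\alpha,q)\subset\mathcal E_s(\beta,p)\qquad\text{and}\qquad\mathcal S_s(\alpha,q)\subset\mathcal S_s(\beta,p)$$

*for all $s\ge s_0(p,q)$, where $s_0(p,p)=1$.*

*(ii) Otherwise, for every sufficiently large $s$, some matrix lies in $\mathcal S_s(\alpha,q)$ but not in $\mathcal E_s(\beta,p)$. Thus both inclusions fail. If $\beta<\alpha$, this holds for every $s\ge1$.*

**Proof** (i) By Theorem 1 and Lemma 2(iii), we may assume $\beta=\alpha$ and $p<q\le p'$. The second inequality in (3) does not involve the exponent. So it suffices to show that a vector passing $(\alpha,q)$ has $D_1<\alpha D_p$.

Lemma 2 settles the case $D_1\le0$. Let $r_s=1$ and $0<D_1\le\alpha$. If $D_p\le D_1/\alpha$, then $D_p\le1$, and Lemma 3 gives $D_q\le D_p\le D_1/\alpha$. This contradicts (3).

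(ii) Suppose $\beta<\alpha$, and choose $\tau\in(\beta,\alpha)$. Let $u$ consist of $s$ ones, and let $v$ consist of $N$ equal entries with sum $s-\tau$. Then $D_1=\tau$, and $D_q\to s^{1/q}\ge1$ as $N\to\infty$. For large $N$ this vector passes $(\alpha,q)$ strictly. It does not pass $(\beta,p)$, because $D_1>\beta r_s$.

Suppose instead that $q\notin J_p$. Take the vector of Lemma 4 with $\tau=\alpha/2$. For large $s$ it satisfies $\beta D_p<D_1<\alpha\min\{D_q,r_s\}$. In both cases Theorem 1 finishes the proof. □

For a fixed weight, these implications are the only constraints among finitely many exponents.

**Theorem 3** *Fix $\alpha\in(0,1]$ and a finite set $Q\subset(1,\infty)$, and let $s$ be sufficiently large. A subset $F\subset Q$ equals $\{q\in Q:A\notin\mathcal E_s(\alpha,q)\}$ for some matrix $A$ if and only if*

$$Q\cap J_p\subset F\qquad\text{for every }p\in F. \tag{6}$$

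*The same holds with $\mathcal S_s$ in place of $\mathcal E_s$. In particular, if $Q\subset[2,\infty)$, every subset occurs.*

**Proof** Necessity is Theorem 2(i).

For sufficiency, we first show that $\mathrm{diag}(A_1,A_2)$ belongs to $\mathcal E_s(\alpha,q)$ exactly when $A_1$ and $A_2$ both do, and likewise for $\mathcal S_s(\alpha,q)$. One direction holds because adding zero blocks does not affect (3). For the other, take a nonzero kernel vector $h=(h^1,h^2)$ and choose its $s$ largest blocks.

Suppose they all lie in one part. Then $h$ has the same $u$ as that part, and its $v$ has additional entries. Condition (3) reads $\varphi(u)<\varphi(v)$ and $\|u\|_1-\alpha r_s\le\|v\|_1$. It is therefore preserved, and so is its strict form.

Otherwise each part contains at most $s-1$ of the chosen blocks. Any passing vector has $r_s>0$ and $r_1+\dots+r_{s-1}\le\|v\|_1$. Thus $s-1$ blocks carry less than half of its $\|\cdot\|_{2,1}$ norm. Summing over the nonzero parts gives $D_1<0$ for $h$, and Lemma 2(i) applies.

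Now let $F\neq\emptyset$ satisfy (6). For $p\in F$, let the kernel of $A_p$ be spanned by the vector of Lemma 4 with $\tau=\alpha/2$. For large $s$ we have $A_p\notin\mathcal E_s(\alpha,p)$. By (6), we also have $A_p\in\mathcal S_s(\alpha,q)$ for all $q\in Q\setminus F$. Hence $A=\mathrm{diag}(A_p:p\in F)$ has the required pattern. For $F=\emptyset$, take a kernel spanned by a vector with $2s+1$ equal block norms. □

**Remark 1** For $0<\alpha<1$, no single bound on $s$ serves all exponents in $(1,2]$. Fix $s$ and $q$. The proof of Theorem 2(ii) gives a vector with $D_1>0$ that passes $(\alpha,q)$ strictly. As $p\to1$ we have $\alpha D_p\to\alpha D_1<D_1$, so this vector does not pass $(\alpha,p)$ for $p$ near $1$.

For $\alpha=1$ a single bound does exist. Its proof uses two scalar inequalities.

**Lemma 5** *Let $M\ge24$, $a=(M^2-M+1)/2$ and $p=1+\gamma$ with $0<\gamma\le1$. Then*

$$pa^\gamma-1\le M^p-M\qquad\text{and}\qquad\frac{\log M}{1-M^{-\gamma}}\,(p-a^{-\gamma})<1+\log a .$$

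**Proof** Since $a>M$, the function

$$G(\gamma)=M-(M-1)M^{-\gamma}-(1+\gamma)(a/M)^\gamma$$

is concave on $[0,1]$. It vanishes at both ends, so $G\ge0$. Multiplying by $M^\gamma$ gives the first inequality.

Put $\lambda=\log a$ and $\mu=\log M$. The second inequality says that

$$H(\gamma)=(1+\lambda)(1-e^{-\mu\gamma})-\mu(1+\gamma-e^{-\lambda\gamma})>0 .$$

Consider first $\gamma=1$. Since $2a-1=M^2-M$, the number $H(1)$ has the sign of $a(1+\lambda)-M^2\mu$. With $\rho=2a/M^2=1-1/M+1/M^2$,

$$\frac2{M^2}\big(a(1+\lambda)-M^2\mu\big)=\rho\Big(1+\log\frac\rho2\Big)-\frac{2(M-1)\log M}{M^2}.$$

For $M\ge24$, the first term on the right increases and the subtracted term decreases. At $M=24$ they equal $0.2554\ldots$ and $0.2538\ldots$. Hence $H(1)>0$.

Next, $H(0)=H'(0)=0$ and

$$H''(\gamma)=\mu e^{-\mu\gamma}\big(\lambda^2e^{-(\lambda-\mu)\gamma}-(1+\lambda)\mu\big).$$

The bracket is strictly decreasing. It must be positive at $0$, because $H(1)>0$. Thus, for some $\gamma_0\in(0,1]$, the function $H$ is strictly convex on $[0,\gamma_0]$ and concave on $[\gamma_0,1]$. It is positive on $(0,\gamma_0]$ by convexity, and then on $[\gamma_0,1]$ by concavity. □

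**Theorem 4** *(i) If $s\ge77000$, then for all $1<p<q\le2$,*

$$\mathcal E_s(1,q)\subset\mathcal E_s(1,p)\qquad\text{and}\qquad\mathcal S_s(1,q)\subset\mathcal S_s(1,p).$$

*(ii) For $s=8$ and for $s=53341$, there are an exponent $p\in(1,2)$ and a matrix that lies in $\mathcal S_s(1,2)$ but not in $\mathcal E_s(1,p)$.*

**Proof** (i) As in Theorem 2, it is enough to treat vectors with $r_s=1$ and $\tau=D_1\in(0,1]$, and to show that $D_q>\tau$ implies $D_p>\tau$. We prove that, for every $p\in(1,2]$,

$$D_p=\tau\quad\Longrightarrow\quad\frac{dD_p}{dp}<0. \tag{7}$$

This suffices. If $D_p\le\tau<D_q$, the derivative would be nonnegative at the last point of $[p,q]$ where $D$ equals $\tau$.

Assume $D_p=\tau$. Put $\gamma=p-1$, $a=\|u\|_p$ and $b=\|v\|_p=a-\tau$. Then $a\ge\sqrt s>277$. Differentiating, with zero entries omitted, gives

$$p\frac{dD_p}{dp}=a^{-\gamma}\sum_{i\le s}r_i^p\log r_i+b^{-\gamma}\sum_{i>s}r_i^p\log\frac1{r_i}-\int_b^a(1+\log z)\,dz. \tag{8}$$

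Define $M>24$ by $M^2-M=2a-1$. By (4) and Lemma 5,

$$\sum_i|r_i^p-r_i|=a^p-b^p-\tau=\int_b^a(pz^\gamma-1)\,dz\le pa^\gamma-1\le M^p-M. \tag{9}$$

In particular $r_1\le M$.

Put $\Lambda=\log M/(1-M^{-\gamma})$. The function $t/(1-e^{-t})$ is increasing for $t>0$ and is at least $1+t/2$. Its monotonicity gives

$$r^p\log r\le\Lambda(r^p-r)\qquad(1\le r\le M).$$

Its lower bound gives

$$(a/b)^\gamma\le1+\frac\gamma b\le1+\frac\gamma2\log M\le\gamma\Lambda .$$

Since $\log(1/r)\le(r^{-\gamma}-1)/\gamma$, it follows that

$$b^{-\gamma}r^p\log\frac1r\le b^{-\gamma}\,\frac{r-r^p}{\gamma}\le a^{-\gamma}\Lambda(r-r^p)\qquad(0<r\le1).$$

Insert these bounds in (8) and use the integral in (9). We get

$$p\frac{dD_p}{dp}\le\int_b^a\Big[\Lambda a^{-\gamma}(pz^\gamma-1)-(1+\log z)\Big]dz .$$

The integrand is a convex function of $\log z$. It is negative at $z=a$ by Lemma 5, and at $z=1/e$ because $(1+\gamma)e^{-\gamma}<1$. Hence it is negative on $[b,a]$. This proves (7).

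(ii) Take $(M,a)=(3,4)$ or $(22,232)$, and put $s=a^2-M^2+1$. This gives $s=8$ or $s=53341$. Let $u=(M,1,\dots,1)$, and let $v$ consist of $(a-1)^2$ ones. In both cases $D_1=D_2=1$. Formula (8) gives

$$2\,\frac{dD_p}{dp}\Big|_{p=2}>\frac{M^2\log M}a-(1+\log a).$$

The right side is $2.471\ldots-2.386\ldots$ in the first case and $6.4485\ldots-6.4467\ldots$ in the second. Both differences are positive, so $D_p<D_1$ for some $p\in(1,2)$.

Now decrease $r_1$ by a small $\eta>0$. Then $D_1=1-\eta$, while $D_2>1-\eta$ because $\partial\|u\|_2/\partial r_1<1$. The inequality $D_p<D_1$ persists by continuity. The new vector passes $(1,2)$ strictly and does not pass $(1,p)$. □

**Remark 2** The sufficient condition in [9] can be written as

$$\sqrt{\frac ks}\cdot\frac{1-\alpha k^{-1/q'}}{1+\alpha s^{-1/q'}}\,(1-\delta_{k+s})>1+\delta_k,$$

where $k=\lceil ts\rceil$ and $\delta_k$ is the block restricted isometry constant of order $k$. It becomes more demanding when $\alpha$ increases or $q$ decreases. The recovery classes themselves grow in these directions: in $\alpha$ for every $s$, and between two fixed exponents in $(1,2]$ for all large $s$.

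**Remark 3** All these comparisons take place within one unit of sparsity. Lemma 2(i) and the estimate on $s-1$ blocks in the proof of Theorem 3 give, for $s\ge2$,

$$\mathcal E_s(0,q)\subset\mathcal E_s(\alpha,q)\subset\mathcal E_{s-1}(0,q).$$

The outer classes are those of $\|\cdot\|_{2,1}$-minimization.

**Corollary 1** *Fix $\alpha\in(0,1]$ and $1<p<q<\infty$. For all sufficiently large $s$, the class $\mathcal E_s(\alpha,p)$ strictly contains $\mathcal E_s(\alpha,q)$ if $1/p+1/q\ge1$. If $1/p+1/q<1$, neither class contains the other. The same holds for $\mathcal S_s$.*

**Proof** We have $p\notin J_q$, and $q\in J_p$ exactly when $1/p+1/q\ge1$. Apply Theorem 2. □

**Corollary 2** *Let $s\ge77000$. Any condition on $A$ that guarantees exact recovery of all block $s$-sparse vectors by the block $\ell_1-\ell_2$ model also guarantees it for every block $\ell_1-\ell_q$ model with $1<q\le2$.*

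**Proof** This is Theorem 4(i) with larger exponent $2$. □

## 3 Conclusion

For fixed parameters with positive weights and large sparsity, we have determined when one block $\ell_1-\alpha\ell_q$ model is at least as good as another, with or without noise. A larger weight never harms uniform recovery. At equal weights, an exponent $p<q$ is eventually better than $q$ exactly when $1/p+1/q\ge1$. Hence $(1,2]$ is the largest interval starting at $1$ in which any two exponents are eventually comparable.

For $\alpha=1$, the least sparsity from which this whole interval is always ordered lies between $53342$ and $77000$. We have not determined its exact value. All results concern uniform recovery by global minimizers, and they do not compare the models on a single signal or through a particular algorithm.
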